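# Shallow Dice Trees: Inverse-Ackermann Degree for Secure Sampling over $\mathbb F_2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parties who need noise that none of them knows can evaluate a sampling circuit on encrypted or secret-shared random bits. Without interaction or bootstrapping, the limiting resource is the algebraic degree of that circuit. For statistical error $2^{-\lambda}$, standard generic samplers use degree linear in $\lambda$, whereas the known lower bounds show only that constant degree is insufficient.

We determine the optimal dependence on $\lambda$ for circuits over $\mathbb F_2$. It is the inverse Ackermann function $\alpha(\lambda)$. The least degree that samples a coin of probability $1/3$ lies between $\alpha(\lambda)-5$ and $\alpha(\lambda)+2$, and degree 6 suffices for every $\lambda\le 2^{65536}$. Every distribution whose nonzero probabilities are at least $\mu$ has a sampler of degree $\lceil\log_2(1/\mu)\rceil+\alpha(\lambda)+4$ and size polynomial in $\lambda/\mu$. Both terms are needed in the worst case, so very rare outcomes remain expensive. A fixed positive analytic density on a compact interval, such as a Gaussian cut at a fixed number of standard deviations, needs degree at most $3\alpha(\lambda)+O(1)$ at any output precision. It also follows that the polynomial regularity lemma over $\mathbb F_2$ has no bound that is primitive recursive in the degree.

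## 1 Introduction

In differentially private collaborative learning, noise is often sampled inside a secure multiparty computation (MPC), so that colluding parties cannot subtract it. Franzese et al. [9] gave a generic method for this task. They approximate a finite distribution to error $2^{-\lambda}$ by a chain of $\lambda$ tables, called dice, in which each die corrects the error left by the previous ones. The chain is evaluated on random bits under threshold homomorphic encryption.

They find that $\lambda$ dominates the cost. Each die adds a sequential ciphertext multiplication, and long chains require bootstrapping. They also define trees of dice and leave their use to future work. This raises a basic question: *how much multiplicative depth does statistical precision require?*

A circuit of multiplicative depth $\Delta$ computes polynomials of degree at most $2^\Delta$. A nonzero polynomial of degree $d$ over $\mathbb F_2$ equals 1 with probability at least $2^{-d}$. So detecting that the last die has been reached takes degree about $\lambda$, which suggests that depth $\log_2\lambda$ is optimal.

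We show that this is far from the truth. A sampler need not detect which die it has reached, provided that every unintended outcome produces a fair coin. This lets us replace the chain with a tree of height $\alpha(\lambda)$, where $\alpha$ is the inverse Ackermann function (Section 3.2). We then prove a matching lower bound for polynomials of any size.

Table 1: **Comparison with prior work.** Cost of sampling a coin of probability $1/3$ to error $2^{-\lambda}$ from uniform bits over $\mathbb F_2$.

| | Degree | Multiplicative depth |
|---|---|---|
| Chain of dice [9] | $O(\lambda)$ | $O(\lambda)$ |
| Comparison with a random $\lambda$-bit number | $\le\lambda$ | $\log_2\lambda+O(1)$ |
| Known lower bound [13, 14] | $\omega(1)$ | $\omega(1)$ |
| **Our sampler** | $\le\alpha(\lambda)+2$ | $\le\log_2\alpha(\lambda)+O(1)$ |
| **Our lower bound** | $\ge\alpha(\lambda)-5$ | $\ge\log_2\alpha(\lambda)-O(1)$ |

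**Summary of Contributions.** All results concern polynomials over $\mathbb F_2$ in uniform bits.

- *Efficiency.* Every coin with probability in $[1/4,3/4]$ has an explicit sampler of degree $\alpha(\lambda)+2$. The digits of its bias may be secret inputs (Theorem 1).
- *Flexibility.* Every distribution with nonzero probabilities at least $\mu$ has a sampler of degree $\lceil\log_2(1/\mu)\rceil+\alpha(\lambda)+4$ (Theorem 2). For a fixed positive analytic density on $[0,1]$, the degree does not depend on the number of output bits (Theorem 3).
- *Optimality.* Degree $\alpha(\lambda)-5$ is necessary for probability $1/3$. It is also necessary, for large $\lambda$, for almost every probability (Theorem 4).
- *Polynomial regularity.* Some single polynomial of degree $d$ cannot be written as a function of fewer than Ackermann-many nearly independent polynomials (Corollary 3).

## 2 Background

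### 2.1 Secure Noise Sampling

**Sampling circuits.** Secure noise generation from biased coins goes back to Dwork et al. [7]. Later protocols reduce the number of gates for coins [5] and for discrete Gaussians [18]. The table method of [9] handles arbitrary distributions. We study degree, which determines the depth required of a leveled encryption scheme [4].

**Randomizing polynomials.** Every finite function has a randomized encoding of degree 3 [11], but the encoding must be opened and then decoded nonlinearly. Our polynomials output the sample itself, which therefore stays hidden without any opening.

### 2.2 Sampling with Low-Degree Polynomials

Lovett [14] proved that, for fixed degree, the acceptance probabilities of polynomials stay away from each non-dyadic number. Within the complexity theory of distributions [16], Khodabandeh and Shinkar [13] prove such a gap and use it to show that constant-degree polynomials cannot sample many independent $1/3$-coins. Zhong [19] strengthens that lower bound. The gap for general degree rests on polynomial regularity and on the theorem that biased polynomials have low rank [10, 12]. These tools give enormous bounds. To our knowledge, it was not known that such bounds are necessary.

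**Ideas that we reuse.** Enforcing constraints through random multipliers is standard [8, 11]. Inverse Ackermann functions arise from related recursions for prefix circuits [6]. Our table of coins resembles the alias method [17], and our use of power series follows the literature on Bernoulli factories [15].

For the lower bound we need the Kaufman–Lovett theorem [12] with an explicit position in the Ackermann hierarchy. We give a short proof of that version. It combines the approximation lemma of Bogdanov and Viola [3], self-correction of polynomials [1], and a conditional form of the regularization in [10, 12].

## 3 Preliminaries & Notation

### 3.1 Polynomial Samplers

Polynomials are over $\mathbb F_2$ and are identified with the functions they compute. We write $\operatorname{bias}(P)=\mathbb E(-1)^P=1-2\Pr[P=1]$. Biases multiply when polynomials in disjoint variables are added. Throughout, $\lambda\ge3$ is an integer.

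**Definition 1.** *A **sampler** of degree $D$ and size $S$ maps uniform bits to $\{0,1\}^\ell$, and each output bit is a sum of at most $S$ products of at most $D$ affine forms. Its **error** for a distribution $f$ is the statistical distance between its output and $f$.*

A sampler of degree $D$ can be evaluated at multiplicative depth $\lceil\log_2D\rceil$. Conversely, a circuit of multiplicative depth $\Delta$ is a sampler of degree $2^\Delta$ and some size. We use two standard facts.

**Fact 1.** *A nonzero polynomial of degree at most $d$ equals 1 with probability at least $2^{-d}$.*

**Fact 2.** *Let $\deg P\le d$. For fixed $a$, the polynomial $P(x+a)+P(x)$ has degree at most $d-1$. Moreover, $\sum_{I\subseteq[d+1]}P(x+h_I)=0$, where $h_I=\sum_{i\in I}h_i$.*

### 3.2 The Ackermann Hierarchy

Let $g^{[i]}$ be the $i$-fold iterate of $g$. For positive integers $x$, define
$$A_1(x)=2x,\qquad A_{k+1}(x)=A_k^{[x]}(1),\qquad \alpha(\lambda)=\min\{k\ge2:A_k(3)\ge\lambda\}.$$
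Thus $A_2(x)=2^x$, and $A_3(x)$ is a tower of $x$ twos. The value $A_k(x)$ is nondecreasing in both arguments. From $A_k(2)=4$ and $A_{k+1}(x+1)=A_k(A_{k+1}(x))$ we get
$$A_{k+1}(3)=A_k(4),\qquad A_{k+2}(3)=A_k(A_{k+1}(3)).\tag{1}$$
In particular, $A_4(3)=2^{16}$, and $A_{k+1}(3)\ge2A_k(3)$ for $k\ge2$. Hence $\alpha(2\lambda)\le\alpha(\lambda)+1$.

## 4 Method

Section 4.1 builds a biased coin from a shallow tree of dice. Section 4.2 uses such coins to sample general distributions. Section 4.3 describes secure evaluation.

### 4.1 Approximating a Coin with a Tree of Dice

**Section Outline.** We write the desired bias as $\sum_j(-1)^{p_j}2^{-j}$ and assign one digit $p_j$ to each leaf. Lemma 1 shows how many digits a tree of height $k$ can hold, and Lemma 2 shows that this number has Ackermann growth.

Suppose that the first digit of a node has weight $2^{-a}$. The node rolls a die with $2^a$ faces, represented by $a$ random bits. The $a+1$ faces of Hamming weight at most one lead to children, and on these faces the indicator of each child is an *affine* form. A cubic term turns every other face into a fair coin. Each level therefore costs only one degree.

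Later children hold smaller weights, so they can afford larger dice and have more children of their own. This is the source of the rapid growth. Define
$$L_0(a)=a+1,\qquad L_{k+1}(a)=a+L_k^{[a+1]}(0)\qquad(a\ge0).$$
Each $L_k$ is increasing, with $L_k(a)>a$ and $L_k(0)=1$.

> **Algorithm 1** Tree (Dice Tree for a Range of Digits)
>
> **Input:** integers $k\ge0$ and $0\le a\le b\le L_k(a)$; digits $p_a,\dots,p_{b-1}$.
> **Output:** a polynomial in the digits and in fresh random variables.
>
> 1. If $a=b$, return a fresh variable.
> 2. If $k=0$, return $p_a+\sum_{i=1}^a u_iv_i$.
> 3. Let $t_i=\min\{L_{k-1}^{[i]}(0),\,b-a\}$ for $0\le i\le a+1$.
> 4. For $0\le i\le a$, let $Q_i=\mathrm{Tree}(k-1,t_i,t_{i+1})$ with digits $p'_j=p_{a+j}$.
> 5. Let $e_0=1+y_1+\dots+y_a$, and let $e_i=y_i$ for $1\le i\le a$.
> 6. Return $\sum_{i=1}^a z_iy_i(y_1+\dots+y_{i-1})+\sum_{i=0}^a e_iQ_i$.

**Lemma 1.** *Let $Q(p,r)$ be the output of Algorithm 1, where $r$ lists the random variables. For every value of the digits,*
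$$\mathbb E_r(-1)^{Q(p,r)}=\sum_{j=a}^{b-1}(-1)^{p_j}2^{-j}.$$
*Moreover, $Q=U(r)+\sum_jp_jV_j(r)$. Each $V_j$ is a product of at most $k$ affine forms, and $U$ is a sum of $O((k+1)(b+1)^2)$ products of at most $k+2$ affine forms.*

*Proof:* We use induction on $k$. A fresh variable has bias 0. In step 2 we have $b=a+1$, and the sum of the $a$ products has bias $2^{-a}$.

Now let $k\ge1$. We have $t_0=0$, $t_{a+1}=b-a$ and $t_i\le t_{i+1}\le L_{k-1}(t_i)$. So the recursive calls are valid and partition the digits.

Fix $y$. Suppose first that it has at least two ones, and let $i$ be the position of the second. Then $z_i$ has coefficient 1, so the conditional bias is 0. Otherwise the first sum in step 6 vanishes, and exactly one $e_i$ equals 1. Each $i\in\{0,\dots,a\}$ arises in this way from exactly one $y$. Therefore
$$\mathbb E_r(-1)^Q=2^{-a}\sum_{i=0}^a\mathbb E_r(-1)^{Q_i}=2^{-a}\sum_{j=0}^{b-a-1}(-1)^{p_{a+j}}2^{-j}.$$

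Step 6 multiplies each product in a child by one affine form and adds products of three forms. This gives the degree bounds. Each of the $k+1$ levels has at most $b$ nodes with a nonempty range. Each such node, together with its empty children, contributes $O(b+1)$ products. □

**Lemma 2.** *For $k\ge2$ we have $L_k(2)\ge A_k(3)$. Also, $L_4(2)>2^{65536}$.*

*Proof:* We have $L_1(a)=2a+1$ and $L_{k+1}(a)=a+L_k^{[a]}(1)$. By induction, $L_k(1)=k+2$, and $L_k(a)\ge A_k(a)$ for $k,a\ge1$. Hence $L_k(2)=2+L_{k-1}(k+1)$.

For $k=2$ this equals $9\ge A_2(3)$. For $k\ge3$ it is at least $A_{k-1}(4)=A_k(3)$. Finally, $L_4(2)>A_3(5)=2^{65536}$. □

**Theorem 1** (Coins). *Every coin with probability in $[1/4,3/4]$ has a sampler of error at most $2^{-\lambda}$, degree $\alpha(\lambda)+2$ and size $O(\alpha(\lambda)\lambda^2)$. Degree 6 suffices when $\lambda\le2^{65536}$. The same bounds hold when the digits $p_j$ of the bias are input variables.*

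*Proof:* Run $\mathrm{Tree}(k,2,\lambda)$ with $k=\alpha(\lambda)$, or with $k=4$ for the second claim. Lemma 2 shows that these inputs are valid.

The sums $\sum_{j=2}^{\lambda-1}\pm2^{-j}$ are exactly the odd multiples of $2^{1-\lambda}$ in $(-1/2,1/2)$. Every bias in $[-1/2,1/2]$ is within $2^{1-\lambda}$ of one of them. The error in probability is half the error in bias. □

### 4.2 Approximating General Distributions

#### 4.2.1 Distributions with Finite Support

One ordinary die determines the distribution coarsely. Coins on a few of its faces supply the remaining precision.

**Theorem 2** (Generic Sampler). *Let $f$ be a distribution on $\{0,1\}^\ell$ whose nonzero probabilities are at least $\mu$. Then $f$ has a sampler of error at most $2^{-\lambda}$, size $O(\alpha(\lambda)\lambda^2/\mu)$ and degree*
$$\lceil\log_2(1/\mu)\rceil+\alpha(\lambda)+4.$$
*Its output always lies in the support of $f$.*

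*Proof:* Let the support be $x_1,\dots,x_N$, and put $b=\lceil\log_2(1/\mu)\rceil+2$. Define $c_i=2^b\sum_{j\le i}f(x_j)$, so that $c_i-c_{i-1}\ge4$. For $1\le i<N$, let $n_i$ be an integer nearest to $c_i$, and put
$$\pi_i=(c_i-n_i+1)/2\in[1/4,3/4].$$

Roll a die with faces $1,\dots,2^b$. The pairs $\{n_i,n_i+1\}$ are disjoint. On either face of the $i$th pair, output $x_i$ with probability $\pi_i$, and $x_{i+1}$ otherwise. These pairs split the other faces into $N$ consecutive runs. On the $i$th run, output $x_i$.

The output lies in $\{x_1,\dots,x_i\}$ with probability $2^{-b}(n_i-1+2\pi_i)=2^{-b}c_i$. Its distribution is therefore exactly $f$.

Now replace each coin by the sampler of Theorem 1. At most one coin affects the output, so the error is at most $2^{-\lambda}$. The indicator of a face is a product of $b$ affine forms. On each face, every output bit is an affine function of one coin. Summing over the $2^b\le8/\mu$ faces gives the bounds. □

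#### 4.2.2 Wide and Continuous Distributions

For wide noise, $1/\mu$ is at least the number of possible values. Smoothness removes this dependence. For a positive function $\varphi$ on $[0,1]$, let $f_\ell$ be the distribution on $\ell$-bit integers with $f_\ell(i)\propto\varphi(i/2^\ell)$.

For example, $\varphi(t)=\exp(-2\tau^2(t-\frac12)^2)$ gives a discrete Gaussian of scale $\sigma=2^{\ell-1}/\tau$, cut at distance $\tau\sigma$ from its center. As $\ell$ grows, $f_\ell$ also approximates the first $\ell$ digits of a continuous sample, with error $O(2^{-\ell})$ for Lipschitz $\varphi$.

**Theorem 3** (Analytic Densities). *Let $\varphi$ be positive and real-analytic on a neighborhood of $[0,1]$. There is a constant $C_\varphi$ such that, for all $\ell$ and $\lambda$, the distribution $f_\ell$ has a sampler of error at most $2^{-\lambda}$, degree $3\alpha(\lambda)+C_\varphi$ and size polynomial in $\lambda$.*

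*Proof:* Choose $r_0>0$ and $K\ge1$ so that $\varphi$ extends holomorphically to all points within distance $r_0$ of $[0,1]$, with $|\varphi|\le K\min_{[0,1]}\varphi$ there. Fix a positive integer $s$ with $K2^{-s}/r_0\le1/32$. If $\ell\le s$, Theorem 2 applies with $\mu=2^{-s}/K$. So assume that $m=\ell-s\ge1$.

*Choosing a cell.* The leading $s$ bits select one of $2^s$ cells, each of probability at least $2^{-s}/K$. Use Theorem 2 to sample the cell with error $2^{-\lambda-1}$. We label each cell by both its binary and its one-hot encoding. The degree is $\alpha(\lambda)+O_\varphi(1)$.

*Choosing a point in the cell.* Fix the cell. Write the remaining bits as $x=(x_2,\dots,x_{m+1})$, and let their conditional distribution be $2^{-m}\rho(x)$. Thus $\rho$ has mean 1.

Put $\xi(x)=\sum_{j=2}^{m+1}(-1)^{x_j}2^{-j}$. The point represented by $x$ is $t_*-2^{-s}\xi(x)$, where $t_*$ is the mean of the grid points in the cell. Cauchy's estimates at $t_*$ give
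$$\rho(x)=a_0+\sum_{i\ge1}a_i\xi(x)^i,\qquad |a_i|\le K(2^{-s}/r_0)^i\le32^{-i}.$$

Draw uniform $x$ and $x'$, and flip a coin $B$ of bias $\rho(x)-\rho(x')$. Output $x$ if $B=0$, and $x'$ otherwise. A given value $w$ is output with probability
$$2^{-m}\left(\mathbb E_{x'}\frac{1+\rho(w)-\rho(x')}2+\mathbb E_x\frac{1-\rho(x)+\rho(w)}2\right)=2^{-m}\rho(w).$$

*Building the coin.* We have $\rho(x)-\rho(x')=\sum_{j\ge2}2^{-j}\beta_j$, where
$$\beta_{2i}=4^ia_i\,\xi(x)^i,\qquad\beta_{2i+1}=-2\cdot4^ia_i\,\xi(x')^i.$$
The constant factors have absolute value at most $1/4$.

Put $\lambda'=\lambda+3$ and $k=\alpha(\lambda')\le\alpha(\lambda)+1$. By Lemma 1 and Theorem 1, each constant factor, as well as $\xi(x)$ and $\xi(x')$, is within $2^{1-\lambda'}$ of the conditional bias of a polynomial of degree $k+2$. For $j\in\{2i,2i+1\}$, add $i+1$ such polynomials with independent randomness. This gives a polynomial $B_j$ of degree $k+2$ whose bias, given $x,x'$, is within $(i+1)2^{1-\lambda'}$ of $\beta_j$.

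Substitute $B_j$ for $p_j$ in $\mathrm{Tree}(k,2,\lambda')$. By Lemma 1, the result has degree at most $2k+2$, and its conditional bias is the sum of those of the $B_j$ with weights $2^{-j}$. The error in bias is at most
$$2^{1-\lambda'}\Big(1+\tfrac32\sum_{i\ge1}(i+1)4^{-i}\Big)<2^{-\lambda},$$
where the first term accounts for $j\ge\lambda'$. So the coin adds at most $2^{-\lambda-1}$ to the statistical error.

Finally, select the coin of the chosen cell using the one-hot encoding, and output the low bits $x+B\cdot(x+x')$. The total degree is $\alpha(\lambda)+O_\varphi(1)+(2k+2)+1$. Expanding this constant number of compositions gives size polynomial in $\lambda$. □

### 4.3 MPC Protocols for Sampling

**Homomorphic evaluation.** As in [9], the parties can obtain encryptions of hidden uniform bits and then evaluate the sampler locally. With a binary plaintext space, this takes depth $\lceil\log_2D\rceil$ and no intermediate decryption. For the coins of Theorem 1, depth 3 suffices whenever $\lambda\le2^{65536}$.

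**One round without encryption.** Low degree also allows local evaluation on Shamir shares [2].

**Corollary 1.** *Given a sampler of degree $D\ge1$, any $n>tD$ parties with private channels can generate XOR shares of its output in one round, with perfect privacy against $t$ semi-honest parties. The work is polynomial in $n$ and the description length of the sampler.*

*Proof:* Take a field $\mathbb F$ of characteristic 2 with more than $n$ elements. Each party shares uniform bits using polynomials of degree $t$. In the same round, one party in each pair sends the other a uniform pad.

Adding shares gives a sharing of the XOR $r$ of all contributions. Evaluating the sampler $P$ on these shares gives a sharing of $P(r)$ of degree at most $tD<n$. Each party multiplies its share by its Lagrange coefficient and applies a fixed $\mathbb F_2$-linear map $\mathbb F\to\mathbb F_2$ that sends 1 to 1. It then adds all its pads. The results sum to $P(r)$.

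The view of $t$ parties is independent of $r$. Given that view and $r$, the pads between honest parties make their outputs uniform subject to the required sum. □

For example, seven parties can sample the coins of Theorem 1 in one round against one corruption, for every $\lambda\le2^{65536}$.

## 5 Optimality

### 5.1 Summary of the Argument

We show that the acceptance probability of a degree-$d$ polynomial is extremely close to a multiple of $2^{-M}$, where $M$ is bounded by level $d+O(1)$ of the Ackermann hierarchy. A number such as $1/3$ is not that close to any such multiple. The proof alternates between a regularity statement and a rank statement, and one alternation costs one level of the hierarchy.

### 5.2 Conditional Regularity

We consider polynomials in two blocks of variables, $x$ and $h$. The block $x$ may be empty.

**Definition 2.** *A list $R$ of polynomials in $(x,h)$ is **$M$-regular** if the sum $S$ of every nonempty sublist satisfies*
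$$\mathbb E_x\Big[\big(\mathbb E_h(-1)^{S(x,h)}\big)^2\Big]<2^{-M^3}.$$

The left side equals the bias of $S(x,h)+S(x,h')$, where $h'$ is a new block of variables.

**Lemma 3.** *Let $R$ be $M$-regular, with length $r\le M$. Let $W$ be a list of polynomials in $x$, and let $\Psi$ be a real function with $|\Psi|\le1$. Put $\Psi_0(w)=2^{-r}\sum_{v\in\mathbb F_2^r}\Psi(w,v)$. Then, in the $L^2$ norm over uniform $x$,*
$$\big\|\mathbb E_h\Psi(W(x),R(x,h))-\Psi_0(W(x))\big\|_2\le2^{M-M^3/2}.$$

*Proof:* Expand $\Psi(w,\cdot)$ in characters of $\mathbb F_2^r$. The trivial character contributes $\Psi_0$. There are fewer than $2^M$ other characters. Each has coefficient at most 1 in absolute value, so each contributes norm at most $2^{-M^3/2}$. □

Define nondecreasing functions on the positive integers by $T_0(m)=m$ and, for $d\ge1$,
$$J_d(s)=T_{d-1}(2^{2s+2d+4}),\quad H_d(m)=T_{d-1}(m)+J_d\big(T_{d-1}(m)^3\big),\quad T_d(m)=H_d^{[m+1]}(m).$$

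**Lemma 4.** *The following hold for all positive integers $s$ and $m$.*

*(a) Let $d\ge1$. If $\deg P\le d$ and $|\operatorname{bias}(P)|\ge2^{-s}$, then $P$ is a function of at most $J_d(s)$ polynomials of degree at most $d-1$.*

*(b) Let $d\ge0$, and let $R$ be a list of at most $m$ polynomials in $(x,h)$ of degree at most $d$. Then there are an integer $M\in[m,T_d(m)]$, a list $W$ in $x$ alone, and an $M$-regular list $R'$, such that every member of $R$ is a function of $W$ and $R'$. All these polynomials have degree at most $d$, and*
$$|W|+|R'|\le|R|+M-m\le M.$$

*Proof:* Part (b) holds for $d=0$ with empty lists and $M=m$. Let $d\ge1$, and assume (b) for $d-1$.

*Part (a).* We first approximate $P$, following [3]. For fixed $x$ and uniform $a$, the sign $(-1)^{P(x+a)+P(x)}$ has mean $\operatorname{bias}(P)(-1)^{P(x)}$. Take $q=2^{2s+d+3}$ independent values of $a$. By Chebyshev's inequality, the sign of the empirical mean determines $P(x)$, except with probability $2^{-d-3}$.

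Fix the $q$ values so that this bound holds on average over $x$. We obtain $\tilde P$, a function of $q$ polynomials of degree at most $d-1$, with $\Pr[\tilde P\ne P]\le2^{-d-3}$.

Next we self-correct. For $h=(h_1,\dots,h_{d+1})$, put
$$F(x,h)=\prod_{\emptyset\ne I\subseteq[d+1]}(-1)^{\tilde P(x+h_I)}.$$
For fixed $x$, each point $x+h_I$ is uniform. By Fact 2 and a union bound, $F(x,h)=(-1)^{P(x)}$ with probability at least $3/4$. Thus
$$(-1)^{P(x)}\,\mathbb E_hF(x,h)\ge\tfrac12\qquad\text{for every }x.\tag{2}$$

Now $F$ is a function of at most $m_0=2^{2s+2d+4}$ polynomials, each of degree at most $d-1$ jointly in $(x,h)$. Apply (b) for $d-1$ to these polynomials. We get $F=\Psi(W,R')$, where $\Psi$ takes values $\pm1$, the list $R'$ is $M$-regular, $|W|+|R'|\le M$, and $m_0\le M\le J_d(s)$.

Let $P'(x)=0$ if $\Psi_0(W(x))>0$, and let $P'(x)=1$ otherwise. By (2), wherever $P'\ne P$ we have $|\mathbb E_hF-\Psi_0(W)|\ge1/2$. Lemma 3 gives
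$$\Pr[P'\ne P]\le4\cdot2^{2M-M^3}<2^{-M^2}.$$
Since $P'$ is a function of $W$, the polynomial $P+P'$ has degree at most $\max\{d,(d-1)M\}\le M^2$. Fact 1 now forces $P=P'$. So $P$ is a function of $W$, which proves (a).

*Part (b).* We maintain an integer $M$ and three lists $W$, $R_{\rm top}$ and $R_{\rm low}$ that together determine $R$. The members of $R_{\rm low}$ have degree at most $d-1$. Initially $M=m$ and $R_{\rm top}=R$, and the other lists are empty. Repeat the following round.

1. Apply (b) for $d-1$ to $R_{\rm low}$ with parameter $M$. Append the resulting polynomials in $x$ to $W$, and update $R_{\rm low}$ and $M$.
2. If the concatenation of $R_{\rm top}$ and $R_{\rm low}$ is $M$-regular, return it as $R'$.
3. Otherwise take a sum $S$ that violates regularity. It involves a member of $R_{\rm top}$, because $R_{\rm low}$ is $M$-regular. By (a), $S(x,h)+S(x,h')$ is a function of at most $J_d(M^3)$ polynomials of degree at most $d-1$.
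4. Set $h'=0$ in these polynomials and append them to $R_{\rm low}$. Append $S(x,0)$ to $W$. Delete one member of $R_{\rm top}$ involved in $S$, and increase $M$ by $J_d(M^3)$.

The polynomials appended in step 4 determine $S$, so the deleted member is still determined. In each step, the total length of the lists grows by no more than $M$ does. It therefore stays at most $|R|+M-m\le M$, which also justifies step 1.

Every round except the last shortens $R_{\rm top}$, so there are at most $m+1$ rounds. Each round raises $M$ to at most $H_d(M)$. Hence the final value is at most $T_d(m)$. □

**Lemma 5.** *If $m\ge\max\{d,4\}$, then $T_d(m)\le A_{d+3}(9m)$.*

This calculation is given in Appendix A.1.

### 5.3 The Degree Lower Bound

Call $p\in(0,1)$ *tame* if there is an integer $m_p\ge4$ such that $|p-j/2^M|\ge2^{-M^2}$ for all integers $j$ and all $M\ge m_p$. Every non-dyadic rational is tame, and for $p=1/3$ we may take $m_p=4$. Almost every real is tame, by the Borel–Cantelli lemma.

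**Theorem 4** (Lower Bound). *Let $p$ be tame, and suppose that $\max\{d,4\}\ge m_p$. Every polynomial $P$ of degree at most $d$, in any number of variables, satisfies*
$$|\Pr[P=1]-p|>2^{-A_{d+5}(3)}.$$
*Consequently, sampling a $p$-coin with error at most $2^{-\lambda}$ requires degree at least $\alpha(\lambda)-5$. This holds for every $\lambda$ when $p=1/3$, and for all sufficiently large $\lambda$ when $p$ is any tame number.*

*Proof:* Put $m=\max\{d,4\}$. Apply Lemma 4(b) to the list $(P)$, with the block $x$ empty. Then $P=\Psi(R')$ for a $\{0,1\}$-valued function $\Psi$ and an $M$-regular list $R'$ of length at most $M$. By Lemma 5, $m\le M\le u:=A_{d+3}(9m)$.

The average of $\Psi$ is a multiple of $2^{-M}$. By Lemma 3, tameness and $M\ge4$,
$$|\Pr[P=1]-p|\ge2^{-M^2}-2^{M-M^3/2}\ge2^{-M^2-1}.$$
We have $A_{d+4}(3)\ge2^{16+d}\ge9m+1$. Using (1),
$$M^2+1<2^u\le A_{d+3}(9m+1)\le A_{d+3}(A_{d+4}(3))=A_{d+5}(3).$$
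This proves the first claim.

If the error is at most $2^{-\lambda}$, then $A_{d+5}(3)>\lambda$, and so $d+5\ge\alpha(\lambda)$. For a general tame $p$, apply this with $\max\{d,m_p\}$ in place of $d$, and take $\lambda$ so large that $\alpha(\lambda)>m_p+5$. □

**Corollary 2** (Optimal Depth and Degree).

*(a) Fix a distribution $f$ on $\{0,1\}^\ell$ for which some $f(x)$ is tame. The least multiplicative depth of an $\mathbb F_2$ circuit that samples $f$ with error at most $2^{-\lambda}$ is $\log_2\alpha(\lambda)\pm O_f(1)$.*

*(b) Let $2^{-\lambda}<\mu\le1/3$. The least degree that achieves error $2^{-\lambda}$ for every distribution with nonzero probabilities at least $\mu$ is $\Theta(\log(1/\mu)+\alpha(\lambda))$.*

*Proof:* Theorem 2 gives both upper bounds. For (a), the indicator that a circuit of depth $\Delta$ outputs $x$ has degree at most $\ell2^\Delta$. Apply Theorem 4 to this indicator.

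For (b), the $1/3$-coin requires degree $\alpha(\lambda)-5$. A sampler for the $\mu$-coin equals 1 with probability strictly between 0 and $2\mu$. By Fact 1, its degree is at least $\max\{1,\log_2(1/\mu)-1\}$. □

### 5.4 Consequences for Polynomials

The polynomial regularity lemma [10, 12] expresses given polynomials as functions of a bounded number of nearly independent ones. Our sampler shows that this number must have Ackermann growth.

**Corollary 3.** *For every $d\ge4$ there is a polynomial $P$ of degree at most $d$ with the following property. If $P$ is a function of $M$ polynomials whose nonempty sums all have absolute bias at most $2^{-2M-3}$, then $M\ge A_{d-2}(3)-3$.*

*Proof:* Let $P$ be the sampler of Theorem 1 for probability $1/3$, with $\lambda=A_{d-2}(3)$. The character expansion in Lemma 3 puts $\Pr[P=1]$ within $2^{-M}/8$ of a multiple of $2^{-M}$. Every such multiple is at distance at least $2^{-M}/3$ from $1/3$. Hence $2^{-\lambda}\ge2^{-M}(1/3-1/8)>2^{-M-3}$. □

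Theorem 1 also samples $n\ge2$ independent $1/3$-coins with error at most $2^{-n}$ in degree $\alpha(2n)+2$. So the constant-degree lower bounds of [13, 19] for this distribution cannot be extended even to degree $\log^*n$.

## 6 Conclusions

We determined how the degree of a sampler over $\mathbb F_2$ must depend on the statistical security parameter. Arranging dice in a tree, and masking the unused faces with fair coins, reduces that dependence from $\lambda$ to $\alpha(\lambda)$. For a $1/3$-coin, our upper and lower bounds differ by an additive constant.

**Limitations and Future Work.**

- *Rare outcomes.* The constant in Theorem 3 depends on the tails. For a Gaussian cut at distance $\tau\sigma$, the two leading output bits agree with probability $e^{-\Omega(\tau^2)}$. Fact 1 then forces degree $\Omega(\tau^2)$ once $2^{-\lambda}$ is below that probability. Our method removes the cost of precision and width, but not the cost of long tails.
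- *Plaintext space.* Our circuits produce encrypted bits or XOR shares. The protocol of [9] produces arithmetic shares, so using our samplers there requires a further conversion. We have not treated odd characteristic or measured running times.
- *General protocols.* The lower bound applies to circuits on uniform bits. It does not apply to protocols that open intermediate values, or that apply arbitrary local functions to shares.

## A Supplementary Methods

### A.1 Proof of Lemma 5

*Proof:* We show by induction on $d$ that $T_d(m)\le A_{d+3}(9m)$ for $m\ge\max\{d,4\}$. The case $d=0$ is immediate. Let $d\ge1$, and put $B=A_{d+2}$. Since $B\ge A_3$, we have
$$9v\le B(v)\quad(v\ge4),\qquad 2^{2v^3+2v+4}\le B(v)\quad(v\ge5).$$

The induction hypothesis gives $T_{d-1}(v)\le B(9v)\le B^{[2]}(v)$ for $v\ge\max\{d,4\}$. For such a $v$, put $u=B^{[2]}(v)$, so that $u\ge\max\{d,5\}$. Then
$$H_d(v)\le u+T_{d-1}\big(2^{2u^3+2u+4}\big)\le u+B^{[3]}(u)\le B^{[4]}(u)=B^{[6]}(v).$$
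Finally, $m\le B^{[m]}(1)$, and hence
$$T_d(m)\le B^{[6m+6]}(m)\le B^{[7m+6]}(1)=A_{d+3}(7m+6)\le A_{d+3}(9m).\qquad\square$$
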